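# Bias Correction of Unbounded Order and the Cauchy Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Hu correct the bias of a kernel density estimate by a Taylor expansion in the bandwidth $h$. We ask which kernels are worth correcting when the order of the expansion is free to grow. Let the kernel $K$ be a symmetric, square integrable probability density, and let the order and the bandwidth be the best nonrandom ones. For supersmooth densities, the efficiency in mean integrated square error, relative to the best of all kernels, has a limit which depends only on $K$. We give a formula for this limit. It equals one only for the Cauchy kernel and the convolution powers of the Fejér kernel. The Cauchy kernel is the only one whose corrections beat the Fourier integral estimate at every square integrable density and every sample size. For expansions in $h^\alpha$, $0<\alpha\le2$, this property characterizes the symmetric stable law of index $\alpha$.

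Light tails are costly for the expansion in $h$. Suppose that the density has a zero-free characteristic function whose modulus is $\exp\{-(c+o(1))t^r\}$. Then every kernel with an exponential moment loses at least a factor of order $\log n$, and the Laplace kernel attains this order. The normal kernel loses $\exp\sqrt{2\log2\,\log n}$, up to powers of $\log n$.

*Abbreviated title.* Bias Correction of Unbounded Order.
*AMS subject classification.* Primary 62G07. Secondary 62G20, 62E10.
*Key words and phrases.* Bias correction, Cauchy kernel, efficiency, higher order kernel, Mellin transform, stable law.

## 1 Introduction

For a random sample $X_1,\dots,X_n$ from a density $f$, write
$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
Fan and Hu (1992) extrapolate $\hat f_h$ to bandwidth zero by means of its first $k-1$ derivatives in $h$. This amounts to replacing $K$ by
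$$W_k(x)=\sum_{l=0}^{k-1}\binom{k}{l+1}x^lK^{(l)}(x)/l!. \tag{1.1}$$
Their analysis is for fixed $k$. For the normal kernel, their table shows $\int W_k^2$ rising from 0.78 at $k=2$ to 6.99 at $k=7$. Since a very smooth density calls for a large $k$, it is natural to ask whether another $K$ would do better. In particular, is there a $K$ for which this correction does asymptotically as well as any kernel can?

The benchmark is due to Watson and Leadbetter (1963), who found the kernel with the smallest Mean Integrated Square Error (MISE) for given $f$ and $n$. When the characteristic function of $f$ decays exponentially, this minimum is approached by the Fourier integral estimate, whose kernel is $\sin x/(\pi x)$. See Davis (1977) and Glad, Hjort and Ushakov (2007). Other kernels whose Fourier transforms are flat near zero are studied by Devroye (1992) and Chacón, Montanero and Nogales (2007).

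General constructions of higher order kernels are given by Schucany and Sommers (1977), Jones and Foster (1993) and Berlinet (1993). Growing orders have been considered for particular families by Hall and Marron (1988), Marron and Wand (1992), Hansen (2005) and Ascoli (2018). For the Gaussian-based kernels of Wand and Schucany (1990), and for the usual polynomial kernels, the rescaled limit is the Fourier integral kernel.

Here we treat all base kernels at once, and find that (1.1) behaves quite differently. Its limit, when there is one, determines $K$, so that almost no $K$ is efficient. The lower bounds below allow arbitrary sequences of orders and bandwidths. These may depend on $f$, but not on the data. The results are stated in section 2 and proved in section 3.

## 2 Main Results

Throughout, $K$ is a symmetric, square integrable probability density, with characteristic function $\varphi$. We write $Z$ for a variable with density $K$, and $\mu_j=E|Z|^j$. The variable $G_k$ is gamma with shape $k$ and unit scale. The norm $\|\cdot\|$ is that of $L^2(0,\infty)$.

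It costs nothing to expand in $\lambda=h^\alpha$, where $0<\alpha\le2$ is fixed. Testing on powers of $\lambda$ shows that
$$\sum_{j=0}^{k-1}\frac{(-\lambda)^j}{j!}\frac{\partial^j}{\partial\lambda^j}=\prod_{j=1}^{k-1}\Big(1-\frac\lambda j\frac{\partial}{\partial\lambda}\Big).$$
Applying this operator to $\hat f_h$ gives a kernel estimate. Its kernel $W_k$ and the Fourier transform $w_k$ of $W_k$ satisfy $W_1=K$, $w_1=\varphi$ and
$$W_{k+1}=W_k+\frac{(xW_k)'}{\alpha k},\qquad w_{k+1}=w_k-\frac{t\,w_k'}{\alpha k}. \tag{2.1}$$
For $\alpha=1$ this is (1.1). Derivatives are taken in the sense of distributions, so no smoothness of $K$ is assumed. We call $k$ *admissible* if $W_k$ is square integrable.

**Lemma 2.1.** *Suppose that some $w_\infty\in L^2(0,\infty)$ satisfies*
$$\varphi(t)=E\,w_\infty\big(t/G_1^{1/\alpha}\big),\qquad t>0. \tag{2.2}$$
*Then $w_\infty$ is unique, every $k$ is admissible, and $w_k(k^{1/\alpha}\,\cdot)\to w_\infty$ in $L^2$. If there is no such function, then $k^{-1/\alpha}\int W_k^2\to\infty$, the integral being infinite for inadmissible $k$.*

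When (2.2) holds, we call $k=\infty$ admissible too. For $\alpha=1$ the lemma is a form of the Post–Widder inversion theorem, applied to $\varphi(t)/t$. See Widder (1941, Chapter VII). The operator calculus in its proof is that of Hirschman and Widder (1955).

Let $f$ be square integrable, and put $a(t)=|Ee^{itX_1}|^2$. An even kernel with Fourier transform $w$, used with bandwidth $h$, has MISE
$$R_n(w,h)=\frac1\pi\int_0^\infty\Big[\{1-w(ht)\}^2a(t)+w(ht)^2\,\frac{1-a(t)}n\Big]dt. \tag{2.3}$$
We compare
$$M_n=\inf_{k,h}R_n(w_k,h),\qquad S_n=\inf_hR_n(1_{(0,1)},h),\qquad J_n=\frac1\pi\int_0^\infty\frac{a(1-a)}{1+(n-1)a}\,dt,$$
where $k$ runs over the finite admissible orders. Thus $S_n$ belongs to the Fourier integral estimate. The Watson–Leadbetter bound $J_n$ is the minimum of (2.3) over all $w$.

We call $f$ *supersmooth* if there are $T_n\to\infty$ such that $g_n(u)=na(T_nu)$ tends to infinity in measure on $(0,1)$, and tends to zero uniformly and in $L^1$ on $(1,\infty)$. A sufficient condition is
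$$a(t)>0\ \text{ for all }t,\qquad -\log a(t)\sim\gamma t^r\ \text{ as }t\to\infty, \tag{2.4}$$
for some $\gamma,r>0$. Indeed, one can take $T_n=(1+\epsilon_n)(\gamma^{-1}\log n)^{1/r}$ with $\epsilon_n\downarrow0$ slowly enough. The normal, stable, logistic and Student densities all satisfy (2.4).

For nonzero $w\in L^2(0,\infty)$, define
$$\tau(w)=\sup\{T\ge0:\ w=1\text{ a.e. on }(0,T)\},\qquad \mathrm{eff}(w)=\tau(w)/\|w\|^2.$$
This ratio is unchanged by dilation and lies in $[0,1]$. It equals one only for the functions $1_{(0,T)}$. Put
$$\mathrm{Eff}(K)=\sup\{\mathrm{eff}(w_k):\ 1\le k\le\infty,\ k\text{ admissible}\}.$$

**Theorem 1.** *The last supremum is attained, and for every supersmooth $f$,*
$$\lim_{n\to\infty}J_n/M_n=\mathrm{Eff}(K).$$

The efficient kernels can now be listed.

**Theorem 2.** *(a) $\mathrm{Eff}(K)=1$ if and only if, up to scale,*
$$\varphi(t)=e^{-|t|^\alpha}\qquad\text{or}\qquad\varphi(t)=(1-|t|^\alpha)_+^m\ \text{ for an integer }m\ge1.$$
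*(b) The inequality $M_n<S_n$ holds for every square integrable density $f$ and every $n$ if and only if $\varphi(t)=e^{-|t|^\alpha}$ up to scale.*

For $\alpha=1$, the kernels in (a) are the Cauchy density and the convolution powers of the Fejér kernel. For $\alpha=2$ only the normal density remains, because a characteristic function which is analytic at zero is analytic on the whole line (Lukacs, 1970, Chapter 7). Its corrections are the kernels of Wand and Schucany (1990). Thus the normal kernel is matched to the expansion in $h^2$, and the Cauchy kernel to the expansion in $h$. That smoothing a sharp cutoff can reduce the risk is a familiar idea. The main point of (b) is the uniqueness.

*In the rest of this section $\alpha=1$.*

**Example 1.** For the Cauchy kernel, $w_k(t)=P(G_k>t)$ and
$$W_k(x)=\frac{\sin(k\arctan x)}{\pi x(1+x^2)^{k/2}}.$$
Let $f$ be supersmooth, and take any orders with $k/\log n\to\infty$. Put $\epsilon=(\log n/k)^{1/3}$ and $h=k/\{(1+\epsilon)T_n\}$. For $t\le T_n$ and large $n$, Chernoff's bound gives $1-w_k(ht)\le e^{-ck\epsilon^2}\le1/n$. Also $0\le w_k\le1$ and $\|w_k\|^2\le k$. Hence $R_n(w_k,h)\le(1+o(1))T_n/(\pi n)$, which is asymptotic to $J_n$ by (3.6) below. For a normal $f$, this efficient estimate has a bandwidth tending to infinity.

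**Example 2.** Let $\varphi(t)=(1-p)e^{-|t|}+pe^{-|t|/b}$, with $0<p<1$ and $b>1$. Then $w_\infty=1_{(0,1)}+p1_{(1,b)}$, while $\tau(w_k)=0$ for finite $k$. So $\mathrm{Eff}(K)=1/\{1+p^2(b-1)\}$, and every efficiency between zero and one occurs.

We now measure the loss for light-tailed kernels.

**Theorem 3.** *Let $\alpha=1$ and let $f$ satisfy (2.4). If $Ee^{\theta|Z|}<\infty$ for some $\theta>0$, then*
$$\liminf_{n\to\infty}\frac{M_n}{J_n\log n}>0.$$
*The order is sharp: for $K(x)=e^{-|x|}/2$ we have $M_n=O(J_n\log n)$.*

**Corollary.** *If $\alpha=1$ and all moments of $K$ are finite, then $\mathrm{Eff}(K)=0$.*

The normal kernel loses more than any power of $\log n$.

**Theorem 4.** *Let $\alpha=1$ and let $K$ be the standard normal density. Then $\int W_k^2=2^kk^{O(1)}$ as $k\to\infty$, and for every $f$ satisfying (2.4),*
$$\log(M_n/J_n)=\sqrt{2\log2\,\log n}+O(\log\log n).$$

Table 1: Loss of the best Fan–Hu estimate when $f$ satisfies (2.4)

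| $K$ | $M_n/J_n$ |
|---|---|
| Cauchy, Fejér | tends to $1$ |
| Cauchy mixture of Example 2 | tends to $1+p^2(b-1)$ |
| Laplace | exact order $\log n$ |
| normal | $(\log n)^{O(1)}\exp\sqrt{2\log2\,\log n}$ |

**Remark.** Fan and Hu's second construction, $K^{(k-1)}(x)/x$ normalized and with $k$ even, is much less selective. Suppose that $\varphi\ge0$, and that $m_k=\int_0^\infty t^{k-1}\varphi(t)dt$ is finite with $\log m_k=o(k^2)$. This covers the normal, logistic and Cauchy kernels. The Fourier transform of the construction is $P(\xi_k>t)$, where $\xi_k$ has density $t^{k-1}\varphi(t)/m_k$. The growth condition forces
$$E\xi_k^4/(E\xi_k^2)^2=m_km_{k+4}/m_{k+2}^2$$
to tend to one along a subsequence of even $k$. The rescaled transforms then converge to $1_{(0,1)}$ in $L^2$, so the infimum of the MISE is at most $S_n$. For the Cauchy kernel $\xi_k=G_k$, and the two constructions coincide. Up to normalization, the kernels of Example 1 with even $k$ are therefore those of Fan and Hu's Cauchy table.

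## 3 Proofs

Below, $c$ and $C$ denote positive constants which may change from line to line. They may depend on $K$, $f$ and $\alpha$, but not on $n$, $k$ or $h$.

### 3.1 Proof of Lemma 2.1

We use the Mellin transform $\mathcal Mw(s)=\int_0^\infty t^{s-1}w(t)dt$ on the line $s=\frac12+iy$. It is the Fourier transform of $e^{x/2}w(e^x)$, so $\|w\|^2=(2\pi)^{-1}\int|\mathcal Mw|^2dy$. Replacing $w$ by $w(d\,\cdot)$ multiplies it by $d^{-s}$, and the operator $-t\,d/dt$ multiplies it by $s$. Put $\Phi=\mathcal M\varphi$ and
$$P_k(s)=\prod_{j=1}^{k-1}\Big(1+\frac s{\alpha j}\Big)=\frac{\Gamma(k+s/\alpha)}{\Gamma(k)\Gamma(1+s/\alpha)},\qquad P_\infty(s)=\frac1{\Gamma(1+s/\alpha)}.$$
Locally uniformly in $s$,
$$k^{-s/\alpha}P_k(s)\to P_\infty(s). \tag{3.1}$$
Moreover,
$$\frac{|P_k(s)|^2}{P_k(1/2)^2}=\prod_{j=1}^{k-1}\Big\{1+\frac{y^2}{(\alpha j+1/2)^2}\Big\}\quad\text{is nondecreasing in }k. \tag{3.2}$$

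We claim that, for $1\le k\le\infty$,
$$k\text{ is admissible if and only if }P_k\Phi\in L^2,\quad\text{and then }\mathcal Mw_k=P_k\Phi. \tag{3.3}$$
For finite $k$ this follows from (2.1) and (3.2), provided that no point mass appears at $t=0$. None does: if $w_j$ and $(tw_j)'$ are in $L^2(0,\infty)$, then $tw_j$ has a limit at zero, and this limit must be zero. For $k=\infty$, the right side of (2.2) is continuous in $t>0$, and its Mellin transform is $EG_1^{s/\alpha}\,\mathcal Mw_\infty=\mathcal Mw_\infty/P_\infty$. This proves (3.3) and the uniqueness of $w_\infty$.

By (3.1) and (3.2), $|k^{-s/\alpha}P_k|\le C|P_\infty|$ on the line. If $P_\infty\Phi\in L^2$, dominated convergence gives the first assertion of the lemma. Otherwise Fatou's lemma gives the second. ∎

We record two consequences for $\alpha=1$ and finite admissible $k$. By (3.2) and $P_k(1/2)^2\asymp k$,
$$c\le\|w_j\|^2/j\le C\|w_k\|^2/k,\qquad 1\le j\le k. \tag{3.4}$$
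Also, if $k\ge2$, then $1/P_k(s)=(k-1)\int_0^1u^s(1-u)^{k-2}du$. This gives the inversion formula
$$\varphi(t)=(k-1)\,t\int_t^\infty w_k(v)(1-t/v)^{k-2}v^{-2}dv,\qquad t>0, \tag{3.5}$$
which is a form of the transform of Williamson (1956). The weight in (3.5) integrates to one.

### 3.2 Proof of Theorem 1

For $v(u)=w(hT_nu)$, formula (2.3) becomes
$$Q_n(v):=\frac{\pi n}{T_n}R_n(w,h)=\int_0^\infty\{g_n(1-v)^2+(1-g_n/n)v^2\}\,du.$$
The minimum of the integrand over $v$ is at most $\min(1,g_n)$. It tends to one in measure on $(0,1)$, because $g_n\to\infty$ in measure and $g_n/n\to0$ there. Thus
$$J_n\sim T_n/(\pi n). \tag{3.6}$$
Since $w^2\le w^2(1-a)+2(1-w)^2a+2a$, we also have, for $n\ge2$,
$$\|w\|^2/h\le\pi nR_n(w,h)+2\int_0^\infty a(t)\,dt. \tag{3.7}$$

The key step is to show that the dilated corrections have very few weak limits.

**Lemma 3.1.** *Let the $k_n$ be finite and admissible, and let $v_n=w_{k_n}(c_n\,\cdot)$ converge weakly in $L^2(0,\infty)$ to $v\ne0$. Then $v$ is a dilate of $w_k$, for some admissible $k\le\infty$ which is a limit point of $(k_n)$.*

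**Proof.** Pass to a subsequence along which $k_n$ is a constant $k$, or tends to $k=\infty$. Put $d_n=c_n$ in the first case and $d_n=c_nk_n^{-1/\alpha}$ in the second. We may assume that $d_n\to d\in[0,\infty]$. By (3.1) and (3.3),
$$\mathcal Mv_n=d_n^{-s}\,\Pi_n\,\Phi,$$
where $\Pi_n\to P_k$ locally uniformly. The function $P_k$ has no zeros on the line. If $d=0$, then $\|v_n\|\to\infty$, which contradicts weak convergence. If $d=\infty$, then $\mathcal Mv_n\to0$ locally in $L^2$, so $v=0$. Hence $0<d<\infty$ and $\mathcal Mv=d^{-s}P_k\Phi$. Now apply (3.3). ∎

**Lemma 3.2.** *Let $f$ be supersmooth, and suppose that $R_n(w_{k_n},h_n)/J_n\to q<\infty$ along a subsequence. Then $\mathrm{eff}(w_k)\ge1/q$ for some admissible $k\le\infty$ which is a limit point of $(k_n)$.*

**Proof.** Put $v_n=w_{k_n}(h_nT_n\,\cdot)$. By (3.6), $Q_n(v_n)\to q$, and (3.7) gives $\limsup\|v_n\|^2\le q$. Along a further subsequence $v_n$ has a weak limit $v$, with $\|v\|^2\le q$.

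The integrals $\int_0^1g_n(1-v_n)^2$ are bounded, so $v_n\to1$ in measure on $(0,1)$. As $v_n$ is bounded in $L^2$, it follows that $v=1$ there. Thus $\mathrm{eff}(v)\ge1/q$, and Lemma 3.1 applies. ∎

**Proof of Theorem 1.** Let $k\le\infty$ be admissible with $\tau=\tau(w_k)>0$, and put $v=w_k(\tau\,\cdot)$. Then $v=1$ on $(0,1)$, so
$$Q_n(v)\le\|v\|^2+2\int_1^\infty g_n\,du+2\|v\|^2\sup_{u>1}g_n(u)\ \longrightarrow\ \|v\|^2=1/\mathrm{eff}(w_k).$$
We have $\pi nM_n/T_n\le Q_n(v)$. For $k=\infty$ this follows from Lemma 2.1, because $Q_n$ is continuous on $L^2$. Therefore $\liminf J_n/M_n\ge\mathrm{Eff}(K)$.

If $\limsup J_n/M_n>0$, apply Lemma 3.2 to nearly optimal pairs $(k_n,h_n)$. It yields an admissible $k$ with $\mathrm{eff}(w_k)\ge\limsup J_n/M_n$. This proves both the convergence and the attainment of the supremum. If $\limsup J_n/M_n=0$, then $\mathrm{Eff}(K)=0$ and both assertions hold. ∎

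The first paragraph of this proof, with $v=1_{(0,1)}$, also shows that $S_n\sim J_n$ for supersmooth $f$.

### 3.3 Proof of Theorem 2

(a) By Theorem 1, $\mathrm{Eff}(K)=1$ exactly when some $w_k$, $k\le\infty$, is an indicator $1_{(0,T)}$. Rescale so that $T=1$. By (3.3), the condition is $\Phi(s)=1/\{sP_k(s)\}$.

For $k=\infty$ this is $\alpha^{-1}\Gamma(s/\alpha)$, the Mellin transform of $e^{-t^\alpha}$. For finite $k$ it is $\alpha^{-1}B(s/\alpha,k)$, the Mellin transform of $(1-t^\alpha)^{k-1}1_{(0,1)}(t)$. The continuity of $\varphi$ excludes $k=1$.

(b) Let $\varphi(t)=e^{-|t|^\alpha}$, so that $w_k(t)=P(G_k>t^\alpha)$. Fix $f$ and $n$, and put $b=(1-a)/n$. The Fourier integral estimate with bandwidth $1/T$ has MISE $\sigma(T)/\pi$, where
$$\sigma(T)=\int_0^Tb\,dt+\int_T^\infty a\,dt.$$
The derivative $\sigma'=b-a$ is bounded and continuous, $\sigma'(0)=-1$, and $\sigma(T)\to\infty$ as $T\to\infty$. So $\sigma$ attains its minimum $\pi S_n$ at some $T>0$, where $\sigma'(T)=0$.

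Take $h=k^{1/\alpha}/T$. Then $w(t):=w_k(ht)=P(\xi>t)$, with $\xi=T(G_k/k)^{1/\alpha}$. We have
$$w^2b+(1-w)^2a=wb+(1-w)a-w(1-w)(a+b),\qquad a+b\ge1/n.$$
Integrating, with $\xi'$ an independent copy of $\xi$, gives
$$\pi R_n(w_k,h)\le E\sigma(\xi)-\frac1{2n}E|\xi-\xi'|.$$
As $k\to\infty$, the variable $\sqrt k(\xi-T)$ is bounded in $L^2$ and has a nondegenerate normal limit. Hence $E\sigma(\xi)=\sigma(T)+o(k^{-1/2})$, whereas $E|\xi-\xi'|\ge ck^{-1/2}$. So $R_n(w_k,h)<S_n$ for all large $k$.

Conversely, suppose that $M_n<S_n$ for all $n$ when $f$ is normal. Since $S_n\sim J_n$, we have $\mathrm{Eff}(K)=1$. By (a), it remains to exclude $\varphi(t)=(1-|t|^\alpha)_+^m$. In that case (3.3) shows that the admissible orders are $k\le m+1$, and $w_{m+1}=1_{(0,1)}$. The inequality $M_n<S_n$ must then come from orders $k_n\le m$. Lemma 3.2 gives $\mathrm{eff}(w_k)=1$ for some $k\le m$. By the proof of (a), $\varphi$ is then a dilate of $(1-|t|^\alpha)_+^{k-1}$, which is false. ∎

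### 3.4 Proof of Theorem 3

Here $\alpha=1$. The idea is to bound the moments of $K$ in two incompatible ways. The first bound says that a small variance forces large moments.

**Lemma 3.3.** *If $k\ge2$ is admissible and $\mu_k<\infty$, then $\mu_k^{1/k}\,\|w_k\|\ge ck^{3/2}$.*

**Proof.** Put $\kappa(y)=2e^{y/2}K(e^y)$, so that $\int e^{\zeta y}\kappa(y)dy=E|Z|^{\zeta-1/2}$. By (2.1),
$$2e^{y/2}W_k(e^y)=P_k(\tfrac12+d/dy)\,\kappa(y),$$
and this function has $L^2(\mathbb R)$ norm $(2/\pi)^{1/2}\|w_k\|$. Let $q$ be the product of a polynomial and a normal density which is determined by
$$\int e^{\zeta y}q(y)dy=P_k(\tfrac12+\zeta)\,e^{\zeta^2/k},$$
and let $u=\kappa*q$. Since $|P_k(\frac12+i\xi)|=|P_k(\frac12-i\xi)|$, Plancherel's theorem gives $\|u\|_{L^2(\mathbb R)}\le\|w_k\|$.

Put $\beta=k+\frac12$. Then $e^{\beta y}u=(e^{\beta y}\kappa)*(e^{\beta y}q)$, and the first factor has integral $\mu_k$. The identity $\sum_{m\ge0}\binom{m+x}{m}2^{-m}=2^{x+1}$ for $x\ge0$ shows that $|P_k(s)|\le2^{k+|s|}$ for all complex $s$. Hence
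$$\int e^{2\beta y}q^2dy=\frac1{2\pi}\int|P_k(k+1+i\xi)|^2e^{2(\beta^2-\xi^2)/k}d\xi\le C_0^{2k}$$
for a constant $C_0$. Young's inequality gives $\|e^{\beta y}u\|_{L^2(\mathbb R)}\le C_0^k\mu_k$.

On the other hand,
$$\int e^yu(y)dy=E|Z|^{1/2}\,P_k(3/2)\,e^{1/k}\ge ck^{3/2}.$$
Split this integral at $e^y=D$ and apply the Cauchy–Schwarz inequality to each part:
$$ck^{3/2}\le D\|w_k\|+D^{1/2-k}C_0^k\mu_k.$$
Choose $D=C\mu_k^{1/k}$, with $C\ge\max(C_0,1/\mu_1)$. Then $D\ge1$ and the last term is at most $D$. Since $\|w_k\|\ge c$, the lemma follows. ∎

**Proof of the lower bound.** Put $U_n=\{\log n/(4\gamma)\}^{1/r}$. By (2.4), $a\ge cn^{-1/2}$ on $[0,U_n]$, and by (3.6), $J_n\asymp U_n/n$.

Suppose that the bound fails. Along a subsequence, there are then admissible $k$ and bandwidths $h$ with $nR_n(w_k,h)=o(U_n\log n)$. Put $A=hU_n$. By (3.7) and (2.3), there are numbers $L\to\infty$ with $L=o(\log n)$ such that, for large $n$,
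$$\|w_k\|^2\le LA,\qquad\int_0^A(1-w_k)^2dt\le An^{-2/5}. \tag{3.8}$$
Write $N=\|w_k\|^2/k$ and $\rho=k/A$. By (3.4) and (3.8),
$$N\ge c,\qquad N\rho\le L,\qquad\rho\le CL. \tag{3.9}$$
If $k=1$, then $A\ge c/L$, and the inequality $1-\varphi(t)\ge c\min(t^2,1)$ contradicts (3.8). So $k\ge2$ for large $n$.

*Step 1: $\varphi$ is close to a polynomial.* Define
$$p(z)=1+(k-1)z\int_A^\infty\{w_k(v)-1\}(1-z/v)^{k-2}v^{-2}dv=1+\sum_{j\ge1}p_jz^j.$$
Then $p_j=0$ for $j\ge k$. By (3.8) and the Cauchy–Schwarz inequality,
$$|p_j|=j\binom{k-1}{j}\Big|\int_A^\infty(w_k-1)v^{-j-1}dv\Big|\le\frac{2\sqrt L\,\rho^j}{(j-1)!}. \tag{3.10}$$
In particular, $|p(z)-1|\le2\sqrt L\,\rho|z|e^{\rho|z|}$.

For $0<t\le A$, formula (3.5) expresses $\varphi(t)-p(t)$ as the integral of $w_k-1$ over $(t,A)$ against the weight in (3.5). The squared $L^2(t,\infty)$ norm of this weight is
$$\frac{k-1}{(2k-3)(2k-1)\,t}\le\frac1{kt}.$$
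Therefore
$$|\varphi(t)-p(t)|\le n^{-1/5}(\rho t)^{-1/2},\qquad0<t\le A. \tag{3.11}$$
At $t=1/(10\rho\sqrt L)\le A$, these estimates give $\varphi(t)\ge1/2$ for large $n$. Since $\varphi$ vanishes at infinity, this $t$ is bounded. Thus
$$\rho\ge c/\sqrt L,\qquad N\le CL^{3/2}. \tag{3.12}$$

*Step 2: an upper bound for the moments.* Let $r_0=\min(1,\theta/2)$ and $\delta=\min(A,r_0)$. The function $\varphi-p$ is analytic in a neighborhood of the disc $|z|\le\delta$. On this disc it is bounded by $e^{CL}=n^{o(1)}$. Since $\rho\delta\ge c/\sqrt L$, (3.11) bounds it by $n^{-1/6}$ on the segment $[\delta/2,\delta]$.

Apply the two-constants theorem (Ransford, 1995, section 4.3) to the disc slit along this segment. For an absolute constant $\omega\in(0,1)$, it bounds the function on $|z|\le\delta/4$ by $(n^{-1/6})^\omega(e^{CL})^{1-\omega}$. This is at most $n^{-\eta}$ for some fixed $\eta>0$. Cauchy's inequalities now give, for even $j\ge2$,
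$$\mu_j/j!\le|p_j|+(4/\delta)^jn^{-\eta}. \tag{3.13}$$

*Step 3: comparison.* By Lemma 3.3 and (3.4), there is a constant $c_1>0$ such that $\mu_j^{1/j}\ge c_1j/\sqrt N$ for $2\le j\le k+1$. For $j=k+1$ we have used the monotonicity of $\mu_j^{1/j}$. Hence
$$\mu_j/j!\ge(c_1/\sqrt N)^j,\qquad2\le j\le k+1. \tag{3.14}$$
Put $m=18\rho\sqrt N/c_1+\log L$, and let $j$ be the least even integer not smaller than $\min(k,m)$. Then $2\le j\le k+1$ and $j\le m+2$.

If $j\ge k$, then $p_j=0$. Otherwise $j\ge m$, so $\sqrt L\le e^{j/2}$, and (3.10) gives
$$2|p_j|\le4j\,e^{j/2}(e\rho/j)^j\le(18\rho/j)^j\le(c_1/\sqrt N)^j.$$
In both cases, (3.13) and (3.14) yield
$$\eta\log n\le\log2+j\log(4\sqrt N/c_1)+j\log(1/\delta).$$

By (3.9) and (3.12), $\log(4\sqrt N/c_1)\le C\min(\sqrt N,\log L)$. So the second term on the right is at most $C\rho N+C\log^2L=O(L)$. Since $\log(1/\delta)\le C+1/A$, the third is at most $Cj+2k/A=Cj+2\rho=O(L)$. Thus $\log n=O(L)$, a contradiction.

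**Proof of sharpness.** For the Laplace kernel, $\varphi(t)=1/(1+t^2)$. Induction in (2.1) gives
$$1-w_k(t)=\mathrm{Re}\Big(\frac t{t+i}\Big)^k.$$
Hence $|1-w_k|\le\min(1,t^k)$ and $|w_k|\le\min(2,k/t)$, so that $\|w_k\|^2\le4k$. Take $k=\lceil\log n\rceil$ and $h=1/(2T_n)$. Then
$$\pi R_n(w_k,h)\le4^{-k}\int_0^\infty a\,dt+\int_{T_n}^\infty a\,dt+\frac{8kT_n}n=O(J_n\log n).\qquad∎$$

### 3.5 Proof of the Corollary

Suppose that $w_k=1$ on some interval $(0,T)$. The case $k=1$ is impossible, since $\varphi(t)<1$ for $t\ne0$. If $2\le k<\infty$, then (3.5) shows that $\varphi$ is a polynomial on $(0,T)$. If $k=\infty$, then (2.2) reads
$$\varphi(t)=e^{-t/T}+t\int_T^\infty w_\infty(v)e^{-t/v}v^{-2}dv.$$
In either case $\varphi$ agrees on $(0,T)$ with an entire function.

When all moments are finite, $\varphi$ is infinitely differentiable and even, so this entire function is even. Then $\varphi$ is analytic at zero, and $K$ has an exponential moment. Theorems 1 and 3, with $f$ normal, give $\mathrm{Eff}(K)=0$. This contradicts $\tau(w_k)>0$. ∎

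### 3.6 Proof of Theorem 4

*The variance.* Here $\Phi(s)=2^{s/2-1}\Gamma(s/2)$. By Stirling's formula,
$$\log|\Phi(s)|^2=-\pi|y|/2+O(\log(2+|y|)).$$
Comparing the sum with an integral, we also have
$$\log|P_k(s)|^2=\int_0^k\log(1+y^2/x^2)\,dx+O(\log(k+2+|y|)).$$
With $|y|=kv$, it follows that $\log|P_k\Phi|^2=kH(v)+O(\log(k+2+|y|))$, where
$$H(v)=\log(1+v^2)+2v\arctan(1/v)-\pi v/2.$$
Since $H'(v)=2\arctan(1/v)-\pi/2$, the function $H$ is concave, has maximum $H(1)=\log2$, and decreases linearly at infinity. Integrating over $y$ gives $\|w_k\|^2=2^k(k+1)^{O(1)}$, and $\int W_k^2=\|w_k\|^2/\pi$.

*The upper bound.* We have $w_k(t)=\sum_{j<k}(-t)^j\varphi^{(j)}(t)/j!$, so Taylor's formula gives
$$1-w_k(t)=\frac{(-1)^k}{(k-1)!}\int_0^tu^{k-1}\varphi^{(k)}(u)\,du. \tag{3.15}$$
As $|\varphi^{(k)}|\le\mu_k\le k!$, it follows that $|1-w_k(t)|\le t^k$. By (2.4), $\int_0^\infty t^{2k}a(t)dt\le(Ck)^{2Ck}$ for a suitable $C$. The choice $h=n^{-1/(2k)}(Ck)^{-C}$ therefore gives
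$$\pi nM_n\le1+2^k(k+1)^{O(1)}n^{1/(2k)}.$$
Taking $k=\lceil\{\log n/(2\log2)\}^{1/2}\rceil$, we obtain
$$\log(nM_n)\le\sqrt{2\log2\,\log n}+O(\log\log n). \tag{3.16}$$

*The lower bound.* Choose $k$ and $h$ with $R:=R_n(w_k,h)\le2M_n$. The number $w_k(t)$ is the coefficient of $z^{k-1}$ in $\varphi((1-z)t)/(1-z)$. On $|z|=\frac12$ we have $\mathrm{Re}(1-z)^2\ge\frac18$. Hence $|w_k(t)|\le2^ke^{-t^2/16}$, which is at most $\frac12$ for $t\ge5\sqrt k$.

If $h\ge5\sqrt k$, the frequencies $1\le t\le2$ in (2.3) would give $R\ge c$. So $h<5\sqrt k$ for large $n$. Then (3.7), (3.16) and the variance estimate show that $k=O(\sqrt{\log n})$.

Let $0<u\le(k+1)^{-1/2}$. According as $k$ is even or odd, $\pm\varphi^{(k)}(u)$ equals
$$EZ^k\cos uZ\ge\mu_k\{1-(k+1)u^2/2\}\qquad\text{or}\qquad EZ^k\sin uZ\ge u\mu_{k+1}\{1-(k+2)u^2/6\}.$$
Both bounds are at least $u/2$. By (3.15),
$$|1-w_k(t)|\ge\frac{t^{k+1}}{2(k+1)!},\qquad0<t\le(k+1)^{-1/2}.$$
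Integrating the bias term of (2.3) over $0<t<1/\{5(k+1)\}$ gives $R\ge h^{2k+2}(Ck)^{-Ck}$. Insert the resulting upper bound for $h$ into (3.7):
$$\log(\pi nR+C)\ge(k+1)\log2+\frac{\log(1/R)}{2(k+1)}-O(\log\log n)\ge\sqrt{2\log2\,\log(1/R)}-O(\log\log n).$$
By (3.16), $\log(1/R)\ge\log n-O(\sqrt{\log n})$. Hence the reverse of (3.16) holds as well. Since $\log(nJ_n)=O(\log\log n)$, the theorem follows. ∎
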